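# Learning from Streams beyond Indexed Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stream model of Jain, Stephan and Ye, the data about a language is split among $n$ learners. They may pool their data finitely often, and $m$ of them must converge to a correct grammar. Those authors characterized the learnable indexed families by tell-tales and thereby solved the inclusion problem for such families. We prove a tell-tale theorem for arbitrary classes of r.e. languages which contains theirs and is an exact characterization whenever $m>n/2$. We then study when learnability with parameters $m,n$ implies learnability with parameters $m',n'$. For $n'<2m$ we give a decision procedure for arbitrary classes and a closed formula for uniformly r.e. families. For $n'\ge 2m$ the implication requires $m'\le m$ and $0\le n-n'<3125m^8$. Consequently, equality of two stream criteria is decidable for all parameters. Inclusion is decidable whenever $m/n\ge 1/2$, $m'/n'>1/2$ or $n=n'$. We also show that every inclusion of team learning with $m/n>1/2$ and $n'\le n$ holds for streams.

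## 1 Introduction

Suppose that several observers study one object, that each sees only part of the evidence, and that they can meet only finitely often. How much they can learn depends on how many they are and how many must succeed. Jain, Stephan and Ye [12] formalized this situation in Gold's framework [9]. They write $[m,n]\mathbf{StreamEx}$ for the collection of classes learnable from $n$ streams with at least $m$ successful learners. Their central question is when

$$[m,n]\mathbf{StreamEx}\subseteq[m',n']\mathbf{StreamEx}.\tag{1}$$

Their main characterization [12, Theorem 8] extends that of Angluin [2]. An indexed family $\{L_0,L_1,\ldots\}$ is in $[m,n]\mathbf{StreamEx}$ iff there are uniformly r.e. finite sets $E_i\subseteq L_i$ with at most $\lfloor n/m\rfloor$ members of the family between $E_i$ and $L_i$. For indexed families, (1) holds iff $\lfloor n/m\rfloor\le\lfloor n'/m'\rfloor$ [12, Corollary 10].

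For arbitrary classes they obtained partial results. In particular, (1) requires $n'\le n$, and it requires $m'\le m$ if $n'\ge2m$. For fixed $n$, all success ratios above $2/3$ give the same power. They left the general problem open, and we know of no later progress on it.

In related work, de Jongh and Kanazawa [6] extended Angluin's theorem to uniformly r.e. families for a single learner. Charikar, Pabbaraju and Tewari [5] characterized identification with a list of guesses from a single text. Kummer and Stephan [13] and Ambainis et al. [1] used games for inclusion problems in parallel learning and finite team learning.

Section 2 fixes the model. In Section 3 we prove the tell-tale theorem for arbitrary classes (Theorem 5). Its key point is that, with fewer than $2m$ streams in use, the hypotheses can be made independent of all unshared data. For uniformly r.e. families the condition becomes a bound on the number of languages sharing a tell-tale (Theorem 6).

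In Section 4 we show that (1) forces $n-n'<3125m^8$, even for uniformly r.e. families (Theorem 9). Thus, for fixed $m$, only boundedly many learners can be saved. For indexed families, in contrast, $\lfloor n/m\rfloor$ learners always suffice.

In Section 5 we solve the inclusion problem for $n'<2m$ (Theorem 11) and derive the decidability results stated in the abstract. Section 6 transfers inclusions from team learning. We do not settle (1) for every quadruple; Section 7 states the range that remains.

## 2 Preliminaries and the Stream Model

We use standard recursion-theoretic notation. $W_e$ is the $e$-th r.e. set, and $W_{e,t}$ is its finite part enumerated in $t$ steps. A tuple code $\langle\cdots\rangle$ is at least as large as its entries. A text is an infinite sequence over $\mathbb N\cup\{\#\}$, where $\#$ is a pause. Its prefix of length $t$ is $T[t]$, and $\mathrm{ctnt}$ denotes the set of numbers in a sequence or tuple of sequences.

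An *r.e. family* is a class $\{L_0,L_1,\ldots\}$ of uniformly r.e. sets, and $\mathit{RE}$ is the collection of these families. An *indexed family* consists of uniformly recursive sets. Throughout, $1\le m\le n$ and $1\le m'\le n'$.

**Definition 1 (Jain, Stephan and Ye [12]).** A *streamed text* for $L$ is a tuple $T=(T_1,\ldots,T_n)$ of texts with $\mathrm{ctnt}(T)=L$. At time $t$, the recursive learner $M_j$ reads $T_j[t]$ and the *shared data* $T[sync_t]$. It outputs a hypothesis and may request synchronization. Here $sync_0=0$, and $sync_{t+1}$ is $t$ if there is a request at time $t$, and $sync_t$ otherwise.

The team *learns* $L$ if, on every streamed text for $L$, there are finitely many requests and at least $m$ learners converge to indices of $L$. $[m,n]\mathbf{StreamEx}$ consists of the classes whose members are all learnt by one team. $[m,n]\mathbf{TeamEx}$ is defined in the same way with all learners reading the same text.

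Replacing the output "?" by a fixed index does no harm, so all our hypotheses are numbers.

A *list* of length $n$ is a tuple $g=(g_1,\ldots,g_n)$ of recursive sequences of indices. It *$m$-names* $L$ if at least $m$ of the sequences converge to indices of $L$. For each length we fix uniformly recursive lists $g^e$ such that $g^e_j$ converges to $a$ whenever $\varphi_e(j,\cdot)$ is total and converges to $a$. For this, let $g_j^e(t)$ be the last value in the longest initial segment of $\varphi_e(j,\cdot)$ computed in $t$ steps, or $0$ if there is none. Algorithms receive and return lists by these indices.

To *search* for a witness of a $\Sigma_2$ condition $\exists y\forall z\,R(x,y,z)$ means to guess, at time $t$, the least $\langle x,y\rangle<t$ not refuted by any $z<t$. The guess is $t$ if there is none. The guesses converge iff a witness exists, and their limit then supplies one. Searches can be chained by restarting a later search whenever an earlier guess changes.

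Fix a team and an initial segment $\sigma=(\sigma_1,\ldots,\sigma_n)$ of a streamed text, of length $s$. The run on $\sigma$ determines $sync_{s+1}$. For a nonempty finite sequence $\rho$, let $M_j^\sigma(\rho)$ be the hypothesis of $M_j$ on $(\sigma_j\rho,\sigma[sync_{s+1}])$. Call $\rho$ *loud* if some $M_j$ requests synchronization on this input.

If the streams are continued by texts $T_j$ without loud prefixes, then no request occurs after time $s$, and $M_j$ outputs the values $M_j^\sigma(T_j[t])$. We use this independence of the streams throughout.

**Definition 2.** A *certificate* is a triple $\alpha=(\sigma,A,(a_j)_{j\in A})$, where $A$ is a set of $m$ learners and the $a_j$ are indices. A finite set is *$\alpha$-forbidden* if it is the content of a nonempty $\rho$ which is loud or satisfies $M_j^\sigma(\rho)\ne a_j$ for some $j\in A$. A set is *$\alpha$-free* if it has no $\alpha$-forbidden subset. The *idle list* of $\alpha$ is given by $g_j(t)=M_j^\sigma(\#^{t+1})$.

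Part (a) of the next lemma is the locking argument of Blum and Blum [3]; compare [12, Fact 5].

**Lemma 3.** *Suppose the team learns $L$.*

*(a) There is a certificate $\alpha$ such that $\mathrm{ctnt}(\sigma)\subseteq L$ and $L$ is $\alpha$-free.*

*(b) The idle list of every such certificate $m$-names $L$.*

**Proof.** (a) Suppose not. Build a streamed text in stages, treating every $m$-set $A$ infinitely often. Given $\sigma$ and $A$, let the $a_j$ be the current hypotheses. Some $\rho$ with content in $L$ and some learner $j$ witness that $L$ is not free. Append $\rho$ to stream $j$ and pauses to the others. During this extension a request occurs or a member of $A$ changes its hypothesis. Then append the next symbol of a fixed text for $L$ to every stream.

On the resulting text there are infinitely many requests, or every $m$-set contains a divergent learner. Both are impossible.

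(b) Continue one stream in $A$ by a text for $L$, and all other streams by pauses. The hypotheses after $\sigma$ are exactly those of the idle list. □

## 3 Characterization Results

Without decidable membership, a tell-tale must be supplemented by finite sets which warn against using it. For a single learner this idea appears in [6]. For streams we must also allow for a warning set being split among several learners.

**Definition 4.** A *tell-tale system* is a sequence $(D_c,\mathcal F_c)_{c\in\mathbb N}$. Here $D_c$ is a finite set whose canonical index is computable from $c$, and the $\mathcal F_c$ are uniformly r.e. collections of finite sets.

A set is *$c$-free* if it has no subset in $\mathcal F_c$. A language $L$ *$r$-fits* $c$ if $D_c\subseteq L$ and $L$ is a union of $r$ sets, not necessarily distinct, which are $c$-free. The system is *for $\mathcal L$* if every member of $\mathcal L$ $1$-fits some $c$.

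The class $\mathcal L$ satisfies $\mathrm{TT}(m,n,r)$ if it has a tell-tale system such that one can compute from $c$ a list of length $n$ which $m$-names every member of $\mathcal L$ that $r$-fits $c$.

Decreasing $r$ weakens this condition.

**Theorem 5.** *Let $\mathcal L$ be any class of r.e. languages.*

*(a) If $\mathcal L\in[m,n]\mathbf{StreamEx}$, then $\mathcal L$ satisfies $\mathrm{TT}(m,n,\min\{n,2m-1\})$.*

*(b) If $\mathcal L$ satisfies $\mathrm{TT}(m,n,n)$, then $\mathcal L\in[m,n]\mathbf{StreamEx}$.*

*In particular, $\mathrm{TT}(m,n,n)$ characterizes $[m,n]\mathbf{StreamEx}$ whenever $m>n/2$.*

**Proof.** (a) Fix a team learning $\mathcal L$, and put $r=\min\{n,2m-1\}$. Let $c$ range over the triples $(\alpha,Z,s)$, where $\alpha=(\sigma,A,(a_j))$ is a certificate, $Z$ is a finite set and $s\in\mathbb N$. Put $D_c=\mathrm{ctnt}(\sigma)$, and enumerate into $\mathcal F_c$:

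- all $\alpha$-forbidden sets;
- all $\{z\}$ with $z\in Z$;
- the empty set, if for some $j\in A$ we have $W_{a_j,s}\cap Z=\emptyset$ and $W_{a_j}$ has an $\alpha$-forbidden subset.

Assign to $c$ the idle list of $\alpha$.

Given $L\in\mathcal L$, choose $\alpha$ by Lemma 3(a). Every $W_{a_j}$ which is not $\alpha$-free has an element outside $L$. Let $Z$ contain one such element for each such $j$, and take $s$ large enough for these elements to be enumerated. Then $L$ $1$-fits $(\alpha,Z,s)$. So this is a system for $\mathcal L$.

Now let $L\in\mathcal L$ $r$-fit an arbitrary $c=(\alpha,Z,s)$. Write $L=S_1\cup\cdots\cup S_r$ with $c$-free sets $S_i$. Note that $L\cap Z=\emptyset$ and $\emptyset\notin\mathcal F_c$.

Suppose first that $W_{a_j}=L$ for some $j\in A$. By the third clause, $L$ is $\alpha$-free. By Lemma 3(b), the idle list $m$-names $L$.

Otherwise no $a_j$ is an index of $L$. Let $G$ be the set of learners whose idle sequences converge to indices of $L$, and assume $|G|<m$. Then $|A\cup G|\le2m-1$, so there is a set $J\supseteq A\cup G$ of learners with $r\le|J|\le2m-1$. Continue $\sigma$ by giving texts for $S_1,\ldots,S_r$ to distinct members of $J$, and pauses to everybody else.

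This is a streamed text for $L$ with no further requests. The members of $A$ fail on it. The learners outside $J$ also fail, because they are idle and outside $G$. Hence at most $|J-A|\le m-1$ learners succeed, a contradiction. So $|G|\ge m$.

(b) For a streamed text $T$, let $c(s)$ be the least $c\le s$, if any, such that

- $D_c\subseteq\mathrm{ctnt}(T[s])$, and
- no set enumerated into $\mathcal F_c$ in $s$ steps is contained in a single $\mathrm{ctnt}(T_j[s])$.

At time $t$, learner $j$ computes $c=c(sync_t)$. If this is undefined, it outputs $0$ and requests synchronization. Otherwise it outputs the $t$-th value of the $j$-th sequence assigned to $c$. It then requests synchronization iff $\mathrm{ctnt}(T_j[t])$ contains a set enumerated into $\mathcal F_c$ in $t$ steps.

Let $T$ be a streamed text for $L\in\mathcal L$, and let $L$ $1$-fit $c^*$. For large $s$, the value $c(s)$ is defined and at most $c^*$. A request against $c$ at time $t$ ensures $c(s)\ne c$ for all $s\ge t$. Hence there are finitely many requests. The final $c$ is defined, $D_c\subseteq L$, and every stream has $c$-free content. Thus $L$ $n$-fits $c$, and $m$ learners succeed. □

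For r.e. families, the lists can be eliminated from the condition.

**Theorem 6.** *An r.e. family satisfies $\mathrm{TT}(m,n,r)$ iff it has a tell-tale system in which each $c$ is $r$-fitted by at most $\lfloor n/m\rfloor$ members of the family.*

**Proof.** Put $k=\lfloor n/m\rfloor$. A list of length $n$ can $m$-name at most $k$ languages, which gives necessity.

Conversely, by König's lemma, a set is a union of $r$ many $c$-free sets iff each of its finite subsets is. For a finite set this property is $\Pi_1$. It is therefore also $\Pi_1$ for $L_i$, uniformly in $i$ and $c$. So "$L_i$ $r$-fits $c$" is $\Sigma_2$, as is "$L_i\ne L_{i'}$".

Given $c$, run a chain of $k$ searches. Each looks for an $i$ such that $L_i$ $r$-fits $c$ and differs from the languages found earlier. Every member which $r$-fits $c$ is found by one of the searches. Translate the guesses into $W$-indices, repeat each sequence $m$ times, and pad the list to length $n$. □

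Theorems 5 and 6 immediately give an exact characterization at every success ratio when the number of streams is allowed to grow.

**Corollary 7.** *For an r.e. family $\mathcal L$ the following are equivalent.*

*(a) $\mathcal L\in[tm,tn]\mathbf{StreamEx}$ for all $t\ge1$.*

*(b) $\mathcal L\in[tm,tn]\mathbf{StreamEx}$ for infinitely many $t$.*

*(c) For every $r$, there is a tell-tale system for $\mathcal L$ in which each $c$ is $r$-fitted by at most $\lfloor n/m\rfloor$ members.*

**Remark 8.** Theorems 5 and 6 contain [12, Theorem 8] for all $m,n$. For a learnable indexed family, approximate the least $c$ which $L_i$ $1$-fits, using only guesses with $D_c\subseteq L_i$. Let $E_i$ be the union of these finitely many $D_c$. Every member between $E_i$ and $L_i$ $1$-fits the final $c$, so there are at most $\lfloor n/m\rfloor$ of them.

Conversely, given the $E_i$, let $D_{\langle i,s\rangle}$ be the part of $E_i$ enumerated in $s$ steps. Put all singletons outside $L_i$ into $\mathcal F_{\langle i,s\rangle}$, and add $\emptyset$ if $E_i$ grows after step $s$. For every $r$, a language which $r$-fits $\langle i,s\rangle$ lies between $E_i$ and $L_i$.

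## 4 Noninclusions between StreamEx-criteria

The next theorem obtains three obstructions from one r.e. family. For arbitrary classes, (a) and (b) are Theorems 14 and 15 of [12]. We borrow from their proofs the device of data which causes a synchronization unless it is spread over many streams. Part (c) is a new obstruction.

**Theorem 9.** *There is an r.e. family $\mathcal D_{m,n}\in[m,n]\mathbf{StreamEx}$ such that $\mathcal D_{m,n}\in[m',n']\mathbf{StreamEx}$ implies:*

*(a) $n'\le n$;*

*(b) $m'\le m$, if $n'\ge2m$;*

*(c) $n-n'<3125m^8$.*

We first isolate the combinatorial part. Let $X$ and $I$ be finite sets, and let $\Lambda(C)\subseteq I$ be given for every $m$-set $C\subseteq X$. In the *assignment game*, Presenter repeatedly names an $m$-set $C$ disjoint from the earlier ones. Chooser must answer with an element of $\Lambda(C)$ not used before. Presenter wins iff Chooser is at some point unable to answer. Put
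$$H(E)=\bigcup\{\Lambda(C):C\subseteq E,\ |C|=m\}.$$

**Lemma 10.** *If $|H(E)|\le|E|+2m$ for all $E\subseteq X$, and $|X|\ge|I|+3124m^8$, then Presenter has a winning strategy.*

**Proof.** Assume that Presenter has none. Write $E+x$ for $E\cup\{x\}$, and put
$$t=8m^4,\quad w=18m^4,\quad k=37m^6,\quad s=337m^6,\quad u=4m^2s=1348m^8.$$

*Step 1. If $|E|\le2t$, there do not exist $k$ disjoint two-element sets $\{x_r,y_r\}\subseteq X$ together with distinct elements $i_r\in H(E+x_r)\cap H(E+y_r)$.*

Suppose they exist. Since $|E|+2m\le w$, the set $H(E\cup\{x_1,\ldots,x_k\})$ has at most $w$ elements besides the $i_r$. Presenter divides the $x_r$ into $m$-sets and plays them. At least $k/m-w\ge m(w+1)$ of the $i_r$ are used in the answers. Let $R$ consist of $m(w+1)$ such indices $r$.

The set $H(E\cup\{y_r:r\in R\})$ has at most $w$ elements besides the used elements $i_r$ with $r\in R$. Presenter wins by playing these $y_r$ in $w+1$ sets, a contradiction.

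Now let $|E|\le t$. Call $i$ *private to $x$ over $E$* if $x$ is the only element of $X$ with $i\in H(E+x)$. Call $i$ *common over $E$* if there are at least two such elements.

Take a maximal family of disjoint pairs with distinct elements $i_r$ as in Step 1, and let $Z$ be the union of the pairs. By maximality, every common element belongs to $H(E\cup Z)$. Hence the number of common elements is at most
$$t+2k+2m\le84m^6<s/4.\tag{2}$$

*Step 2. Let $\mu$ be a probability distribution on $X$ with all point masses at most $1/u$. For some $E$ with $|E|\le t$, the points having a private element over $E$ have total mass at least $1/(4m)$.*

Suppose not. Draw $t$ independent samples from $\mu$, and let $E$ be their set of values. Independently draw $s$ tuples of $m$ samples each. Call a tuple, with set of values $C$, *good* if

1. each of its entries occurs only once among all the tuples;
2. none of its entries has a private element over $E$;
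3. $H(E\cup C)=\bigcup_{x\in C}H(E+x)$.

The first condition fails with probability at most $m\cdot sm/u=1/4$. The second fails with probability at most $m/(4m)=1/4$.

For the third we use a symmetry argument of the kind found in [8]. In a sequence of samples, call a position *critical* for $i$ if $i$ belongs to $H$ of the set of values, but no longer does when that position is deleted. Each $i$ has at most $m$ critical positions, since some $m$ positions witness its membership.

Consider $t+d$ independent samples, where $d\le m$. At most $(t+d+2m)\binom md\le2t\binom md$ sets of $d$ positions are entirely critical for some one element. By symmetry, the last $d$ positions form such a set with probability at most
$$2t\binom md\Big/\binom{t+d}d\le2t(m/t)^d.$$

If condition 3 fails because of $i$, take a minimal set of positions of the tuple whose values, together with $E$, put $i$ into $H$. It has size $d\ge2$. All its positions are critical for $i$ in the sequence consisting of the first $t$ samples and these $d$ samples. So condition 3 fails with probability at most
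$$\sum_{d\ge2}\frac{m^d}{d!}\,2t(m/t)^d\le2t(m^2/t)^2=\frac14.$$

Some outcome therefore has at least $s/4$ good tuples. They are disjoint $m$-sets $C$ for which $\Lambda(C)$ contains only common elements. By (2), Presenter wins by playing them. This proves Step 2.

*Step 3. Counting private elements.*

Consider the zero-sum game in which one side chooses $E$ with $|E|\le t$ and the other chooses a $u$-set $Y\subseteq X$. The payoff is the fraction of points of $Y$ which have a private element over $E$. A mixed choice of $Y$ induces a distribution $\mu$ as in Step 2. By the minimax theorem, some distribution on the sets $E$ has expected payoff at least $1/(4m)$ against every $Y$.

Draw $E$ from this distribution. Let $\pi_E(x)$ be a fixed private element of $x$ over $E$, if there is one. The partial map $\pi_E$ is injective. Let $X_0$ consist of the $x$ for which $\pi_E(x)$ is defined with probability at least $1/(4m)$. Then $|X-X_0|<u$.

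For independent draws $E,E'$, consider the triples $(x,y,i)$ with $x\ne y$ and $\pi_E(x)=i=\pi_{E'}(y)$. Distinct triples have distinct $i$, and each point of $X$ occurs in at most two triples. So one can select at least a third of the triples with disjoint pairs $\{x,y\}$. By Step 1 applied to $E\cup E'$, there are fewer than $3k$ triples.

For $x\in X_0$, let $q(x,i)$ be the probability that $\pi_E(x)=i$, conditional on $\pi_E(x)$ being defined. Taking expectations gives
$$\sum_i\sum_{x\ne y}q(x,i)q(y,i)\le3k(4m)^2=1776m^8.$$
Put $c_i=\sum_{x\in X_0}q(x,i)$. Since $\sum_ic_i=|X_0|$ and $c_i^2\ge2c_i-1$,
$$2|X_0|-|I|\le\sum_ic_i^2\le|X_0|+1776m^8.$$
Thus $|X|<|X_0|+u\le|I|+3124m^8$, contradicting the hypothesis. □

**Proof of Theorem 9.** Put $X=\{m+1,\ldots,n\}$. Effectively partition $\mathbb N-\{0\}$ into infinite *blocks*. Give each block an *owner* $e\in\mathbb N$ and a *type* $E\subseteq X$, computably and so that every combination occurs infinitely often. The *core* $K_b$ of a block $b$ of type $E$ consists of its first $|E|+2m$ elements. A set is *$e$-thin* if it lies in the blocks owned by $e$ and meets each of them at most once.

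Let $e$ code parameters $m',n'$ and programs for a team $N_1,\ldots,N_{n'}$. We perform the following construction for each $e$.

*The base.* Start with a segment $\sigma_0$ whose content is a single number owned by $e$. Let $A_0,A_1,\ldots$ cycle through the $m'$-sets of learners. In stage $s$, look for a proper extension $\sigma_{s+1}$ of $\sigma_s$, with $e$-thin content, during which a request occurs or a member of $A_s$ changes its hypothesis. Let $B_e$ be the union of the contents of all segments obtained. It is nonempty, $e$-thin and uniformly r.e.

*Traps.* While waiting in stage $s$, write $\sigma=\sigma_s$, $A=A_s$ and $B=\mathrm{ctnt}(\sigma)$. A *trap* for $E\subseteq X$ is a pair $(x,U)$ such that:

- $x$ lies in a block of owner $e$ and type $E$ which is disjoint from $B$;
- $A\subseteq U\subseteq\{1,\ldots,n'\}$ and $|U|\le|E|+2m$;
- for every learner $i\notin U$, the values $N_i^\sigma(x\#^t)$ converge to an index of a set containing two elements of one block.

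This is a $\Sigma_2$ condition. (For partial programs we first wait for the run on $\sigma$, and read "converges to $a$" as "almost all halting computations return $a$".) Search for traps $(x_E,U_E)$ for all $E$, and put
$$\Lambda(C)=\bigcap_{C\subseteq E\subseteq X}U_E.$$

*Tests.* The assignment game for $\Lambda$ is finite. If Presenter can win it, compute a winning strategy and follow it. Let $z_k$ be the least element of the $k$-th block of owner $e$ and type $X$ which misses $B\cup\{x_X\}$. With Presenter's $k$-th move $C_k$ associate the finite $e$-thin *test*
$$Q_k=B\cup\{x_E:C_k\subseteq E\subseteq X\}\cup\{z_k\}.$$
For Chooser's answer, search for an unused $i_k\in\Lambda(C_k)$ such that $N_{i_k}^\sigma(\#^{t+1})$ converges to an index of a set containing $z_k$.

These searches are chained. At any time the current guesses, up to the first one violating a decidable requirement, determine finitely many *current tests* with disjoint sets $C_k$. A test is *cancelled* when the stage ends or a guess on which it was based changes. If a test is never cancelled, then these guesses are correct and $B=B_e$.

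*The family.* Let $\mathcal D_{m,n}$ consist of:

- $\mathbb N$ and all $B_e$;
- all $B_e\cup F$, where $F$ lies in a block $b$ owned by $e$ and disjoint from $B_e$, and either $F=K_b$ or $n<|F|<\infty$;
- all tests which are never cancelled.

This is an r.e. family. Indeed, start enumerating each candidate $B_e\cup F$, and a new copy of each test whenever it becomes current. Turn the candidate into $\mathbb N$ if its block meets $B_e$, and turn the test into $\mathbb N$ if it is cancelled.

*Learnability.* Once $0$ is shared, all learners output a fixed index of $\mathbb N$ and make no requests. Until then, a learner requests synchronization if its stream contains any of the following:

- the number $0$;
- a number, while no number is shared;
- an unshared element of a block of which its stream and the shared data together contain at least two elements.

On each member of the family this produces finitely many requests, and $\mathbb N$ is learnt. On the other members the owner $e$ becomes known to everybody.

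If two elements of a block $b$ are shared, all learners conjecture $B_e\cup F$, where $F$ is the shared part of $b$. Otherwise learners $1,\ldots,m$ conjecture $B_e$. A learner $j\in X$ then looks for the least number in its stream which has not yet been enumerated into $B_e$ and whose block $b$ has a type not containing $j$. If there is one, it conjectures $B_e\cup K_b$. If there is none, it conjectures the current test for $e$ with $j\in C_k$, if one exists. Indices are obtained by the s-m-n theorem, and unspecified outputs are $0$.

The first $m$ learners succeed on $B_e$. On a test $Q_k$ which is never cancelled, every number outside $B_e$ lies in a block whose type includes $C_k$. So the $m$ learners in $C_k$ succeed.

Now consider $B_e\cup F$, with $F$ in a block $b$ of type $E$. If two elements of $F$ are ever shared, all of $F$ is eventually shared and everybody succeeds. Otherwise no stream contains two elements of $F$. Then $|F|\le n$, so $F=K_b$, and at least $|E|+2m$ learners see an element of $F$. At least $m$ of them belong to $X-E$. These converge to an index of $B_e\cup K_b$.

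*The obstructions.* Suppose the team coded by $e$ learns $\mathcal D_{m,n}$. If all stages ended, it would fail on the resulting streamed text for $B_e$. So some stage never ends. Its $\sigma$ and $A$, with the hypotheses at the end of $\sigma$, form a certificate $\alpha$. Every $S$ for which $B\cup S$ is $e$-thin is $\alpha$-free, since otherwise the extension used in Lemma 3(a) would end the stage.

All texts below continue $\sigma$, and each stream receives such a set $S$. Streams not mentioned receive pauses. A stream receiving a single number $x$ is continued by $x\#^\infty$.

Call a block $b$ *fresh* if it is owned by $e$, misses $B$, and no idle sequence converges to an index of $B\cup K_b$. There are fresh blocks of every type.

(a) Suppose $n'>n$. Fix $i_0\in A$ and give $n$ elements of a fresh block to $n$ other learners, one each. Give a further element $z$ of the block to $i_0$. No hypothesis depends on $z$, although the choices of $z$ yield infinitely many different members of the family. This is a contradiction.

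(b) Suppose $n'\ge2m$. Take a fresh block of type $\emptyset$. Give its $2m$ core elements to distinct learners, using as many members of $A$ as possible. The idle learners and the members of $A$ fail. Hence $m'\le\max\{2m-m',0\}$, and so $m'\le m$.

(c) We first show that traps exist. Take a fresh block $b$ of type $E$. For $x\in K_b$, let $U(x)$ consist of the learners which do not converge to an index of $B\cup K_b$ on $x\#^\infty$. Then $A\subseteq U(x)$.

If every $U(x)$ had at least $|K_b|$ elements, we could give the elements $x\in K_b$ to distinct learners, each in its set $U(x)$. Everybody would then fail. So $|U(x)|<|K_b|$ for some $x$, and $(x,U(x))$ is a trap.

The search for traps therefore converges. We have $H(E)\subseteq U_E$, and so $|H(E)|\le|E|+2m$. If $n-n'\ge3125m^8$, then $|X|\ge n'+3124m^8$. By Lemma 10 the construction then follows a winning strategy for Presenter. We show that Chooser nevertheless always answers.

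Suppose the searches for $i_1,\ldots,i_{k-1}$ converge. Then $Q_k\in\mathcal D_{m,n}$. Give a text for $Q_k$ to one member of $A$. Give each learner $i\notin\Lambda(C_k)$ a number $x_E$ with $C_k\subseteq E$ and $i\notin U_E$. The latter learners fail, because their final conjectures are not thin.

Hence some $i\in\Lambda(C_k)$ succeeds, and its hypotheses are its idle ones. Its final conjecture contains $z_k$ and no earlier $z_q$. So $i$ is unused and the $k$-th search converges. Thus Chooser survives a winning strategy for Presenter, a contradiction. □

## 5 Deciding Inclusions between StreamEx-criteria

The aim of this section is the following theorem.

**Theorem 11.** *Suppose $n'<2m$.*

*(a) $[m,n]\mathbf{StreamEx}\cap\mathit{RE}\subseteq[m',n']\mathbf{StreamEx}$ iff $n'\le n$ and $\lfloor n/m\rfloor\le\lfloor n'/m'\rfloor$.*

*(b) $[m,n]\mathbf{StreamEx}\subseteq[m',n']\mathbf{StreamEx}$ iff $n'\le n$ and Converter wins the game $G(m,n,m',n')$ defined below. This condition is decidable, uniformly in the four parameters.*

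We reduce (b) to a problem in which there is no text.

**Definition 12.** Write $(m,n)\to(m',n')$ if one can compute, from any list of length $n$, a list of length $n'$ which $m'$-names every language that the first list $m$-names.

Let $\Omega_e=\{\langle e,b,x\rangle:b,x\in\mathbb N\}$. Let $\mathcal C_{m,n}$ consist of the nonempty $L$ such that, for some $e$, we have $L\subseteq\Omega_e$ and the list $g^e$ of length $n$ $m$-names $L$. This class is in $[m,n]\mathbf{StreamEx}$: the learners share a first datum, read off $e$, and output the sequences of $g^e$. Put
$$\mathrm{code}(e,c,S)=\{\langle e,b,x\rangle:b<c,\ x\in\mathbb N\}\cup\{\langle e,c,x\rangle:x\in S\}.$$
Given $e$ and $c$, indices of $S$ and of $\mathrm{code}(e,c,S)$ can be computed from each other.

**Proposition 13.** *If $\mathcal C_{m,n}\in[m',n']\mathbf{StreamEx}$, then $(m,n)\to(m',n')$.*

**Proof.** Fix a team learning $\mathcal C_{m,n}$. First suppose that the input list $g$ comes with a set $P$ of $m$ positions at which it is constant.

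For a parameter $e$, search for a certificate $\alpha$ of the team such that $\mathrm{ctnt}(\sigma)\subseteq\Omega_e$ and $\Omega_e$ is $\alpha$-free. Let $\alpha_t$ be the certificate guessed at time $t$. Let $c_t$ be the least number exceeding the number of changes of guess so far and all data in the certificates guessed so far. The sequence $c_t$ is positive and nondecreasing, and it is bounded iff the search succeeds.

Define a list as follows. Position $j\in P$ constantly outputs an index of
$$\bigcup_t\mathrm{code}(e,c_t,W_{g_j(0)}).$$
Any other position $j$ outputs, at time $t$, the index of $\mathrm{code}(e,c_t,W_{g_j(t)})$ computed from $e$, $c_t$ and $g_j(t)$. By the recursion theorem with parameters, we can compute from $g$ and $P$ an $e$ such that $\varphi_e$ is this list.

If $c_t$ were unbounded, $g^e$ would $m$-name $\Omega_e$. Then $\Omega_e\in\mathcal C_{m,n}$, and the search would succeed by Lemma 3(a). Hence $\alpha_t$ and $c_t$ converge, say to $\alpha$ and $c$.

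If $g$ $m$-names $L$, then $g^e$ $m$-names $\mathrm{code}(e,c,L)$. This language is in $\mathcal C_{m,n}$, includes $\mathrm{ctnt}(\sigma)$, and is $\alpha$-free. By Lemma 3(b), the idle list of $\alpha$ $m'$-names it. At time $t$ we therefore output the $t$-th values of the idle list of $\alpha_t$, decoded using $e$ and $c_t$.

For a general $g$, search for $m$ convergent positions and their limits. Replace these positions by the guessed constants, and follow the conversion above for the current guess. If $g$ $m$-names any language, the search converges. □

We now define $G(m,n,m',n')$. There is a set $J$ of $n$ *rows* and a disjoint set $I$ of $n'$ *outputs*. In each round $t=1,2,\ldots$, Builder *restarts* some rows and *confirms* some pairs in $J\times J$. Converter then restarts some outputs and confirms some pairs in $J\times I$. A restart represents a mind change. Confirming $(j,a)$ represents $a$ catching up with an earlier part of the enumeration of $j$.

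For $a\in J\cup I$, let $p(j,a,t)$ be the last round before $t$ in which $j$ was restarted or $(j,a)$ was confirmed. Let it be $0$ if there is no such round. The play defines a directed graph on $J\times\mathbb N$ with edges

- $(j,t-1)\to(j,t)$, unless $j$ is restarted in round $t$;
- $(j,p(j,k,t))\to(k,t)$, if $(j,k)\in J\times J$ is confirmed in round $t$.

A row or output $a$ is *stable* if it is restarted finitely often. In that case let $t_a$ be its last restart, or $0$ if there is none.

For a stable row $j$, let $R_j$ be the set of vertices from which some $(j,t)$ with $t\ge t_j$ is reachable. For a stable output $i$, let $S_i$ be the set of vertices $(k,p(k,i,t))$ such that $(k,i)$ is confirmed in a round $t\ge t_i$. Say that $i$ *follows* $j$ if both are stable, $(j,i)$ is confirmed infinitely often, and $S_i\subseteq R_j$.

Converter wins the play iff at least $m'$ outputs follow each stable row $j$ for which at least $m$ stable rows $k$ satisfy $R_k=R_j$.

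We use the theorem of Büchi and Landweber [4]. If an infinite game has finite move alphabets and a winning condition given in the monadic second-order logic of $(\mathbb N,<)$, then one player has a finite-state winning strategy. The winner and such a strategy can be computed from the formula.

The theorem applies to $G$, uniformly in the parameters. Sets of vertices are $n$-tuples of subsets of $\mathbb N$. The function $p$, the edges and stability are first-order definable from the play. Reachability is expressed by quantifying over sets closed under edges.

**Proposition 14.** *$(m,n)\to(m',n')$ iff Converter has a winning strategy in $G(m,n,m',n')$.*

**Proof.** ($\Leftarrow$): Given a list $g$, put $V(j,t)=W_{g_j(t),t}$. In round $t$, let Builder restart $j$ iff $g_j(t)\ne g_j(t-1)$, and confirm $(j,k)$ iff $V(j,p(j,k,t))\subseteq V(k,t)$. Then $V$ is monotone along edges. Let Converter use a recursive winning strategy.

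For an output $i$ and a time $t$, let $s\le t$ be the latest restart of $i$, or $0$. Let $h_i(t)$ be an index, computed from $g$, $i$ and $s$, of
$$\bigcup\{V(k,p(k,i,v)):(k,i)\text{ is confirmed in a round }v\ge s\}.$$

Suppose $g_j$ and $g_k$ converge to indices of the same language $L$. Both rows are stable. If $(j,k)$ were confirmed only finitely often, $V(j,p(j,k,t))$ would eventually be a fixed finite subset of $L$. This would force another confirmation. So $(j,k)$ is confirmed infinitely often, which gives $R_j\subseteq R_k$. By symmetry, $R_j=R_k$.

Consequently, if $g$ $m$-names $L$, then at least $m'$ outputs follow a row $j$ which converges to an index of $L$. For each such output $i$, the sequence $h_i$ converges to an index of $\bigcup_{v\in S_i}V(v)$. This set is contained in $L$, since $S_i\subseteq R_j$. It includes $V(j,t)$ for arbitrarily large $t$, so it equals $L$.

($\Rightarrow$): Suppose that a conversion exists but Converter has no winning strategy. Then Builder has a recursive winning strategy. Identify vertices with natural numbers.

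For a parameter $e$, let $h$ be the conversion of $g^e$, and play against Builder's strategy as follows. In round $t$, restart $i$ iff $h_i(t)\ne h_i(t-1)$. Confirm $(j,i)$ iff $(j,p(j,i,t))\in W_{h_i(t),t}$. This play is recursive, uniformly in $e$.

For a row $j$ and a time $t$, let $s\le t$ be its latest restart, or $0$. Output an index, computed from $e$, $j$ and $s$, of the set of vertices from which some $(j,v)$ with $v\ge s$ is reachable. By the recursion theorem, choose $e$ so that $\varphi_e$ is this list. For every stable row $j$, the sequence $g_j^e$ then converges to an index of $R_j$.

Builder wins the play. So some stable row $j$ is followed by fewer than $m'$ outputs, although $g^e$ $m$-names $R_j$. On the other hand, at least $m'$ sequences $h_i$ converge to indices of $R_j$. Each such $i$ is stable and satisfies $S_i\subseteq R_j$.

If $(j,i)$ were confirmed only finitely often, $(j,p(j,i,t))$ would eventually be a fixed element of $R_j$, forcing another confirmation. Hence all these outputs follow $j$, a contradiction. □

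**Proof of Theorem 11.** In both parts, $n'\le n$ is necessary by Theorem 9(a). The inequality between the floors in (a) is already necessary for indexed families [12, Corollary 10]. The game condition in (b) is necessary by Propositions 13 and 14.

Conversely, let $n'\le n$ and $\mathcal L\in[m,n]\mathbf{StreamEx}$. Since $n'<2m$, Theorem 5(a) shows that $\mathcal L$ satisfies $\mathrm{TT}(m,n,n')$. It then satisfies $\mathrm{TT}(m',n',n')$. In case (a) this follows from Theorem 6. In case (b) it follows by converting each list with Proposition 14. Now apply Theorem 5(b). Decidability follows from [4]. □

**Corollary 15.** *(a) Inclusion (1) is decidable on the set of all quadruples with $m/n\ge1/2$, $m'/n'>1/2$ or $n=n'$.*

*(b) Equality of $[m,n]\mathbf{StreamEx}$ and $[m',n']\mathbf{StreamEx}$ is decidable for all parameters.*

*(c) The two criteria contain the same r.e. families iff $n=n'$ and either $m=m'$ or $\min\{m,m'\}>n/2$.*

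**Proof.** (a) Theorem 11 handles $n'<2m$, so let $n'\ge2m$. By Theorem 9, inclusion fails if $n'>n$ or $m'>m$. In the remaining case $m'/n'\le1/2$, so the hypothesis forces $n=n'$. Inclusion then holds because $m'\le m$.

(b) Equality requires $n=n'$, and (a) applies in both directions.

(c) Again $n=n'$ is necessary. Suppose $m<m'$. If $m\le n/2$, Theorem 9(b) separates the criteria. Otherwise Theorem 11(a) shows that they agree on r.e. families. □

**Remark 16.** The restriction $n'<2m$ in Theorem 11(a) cannot be relaxed to $n'\le2m+2$. For $m\ge3$, $m'=m+1$ and $n=n'=2m+2$, both floors equal $2$, but inclusion fails by Theorem 9(b).

The bound in Theorem 9(c) cannot be made subquadratic. By Theorem 11(a), every r.e. family in $[m,2m^2-1]\mathbf{StreamEx}$ is in $[1,2m-1]\mathbf{StreamEx}$.

## 6 Streams versus Teams

Jain, Stephan and Ye transferred particular majority simulations from teams to streams [12, Theorems 18 and 19]. Above success ratio $1/2$, every team inclusion transfers, subject only to the necessary condition on the number of streams.

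**Theorem 17.** *If $m>n/2$, $n'\le n$ and $[m,n]\mathbf{TeamEx}\subseteq[m',n']\mathbf{TeamEx}$, then $[m,n]\mathbf{StreamEx}\subseteq[m',n']\mathbf{StreamEx}$.*

**Proof.** By Theorem 11(b) and Proposition 14, it suffices to show $(m,n)\to(m',n')$. The hypothesis gives a team $N_1,\ldots,N_{n'}$ which learns $\mathcal C_{m,n}$ from a common text.

Given $g$, use the recursion theorem with parameters to compute $e$ such that $\varphi_e(j,t)$ is the index of $\mathrm{code}(e,1,W_{g_j(t)})$ computed from $e$ and $g_j(t)$. Suppose $g$ $m$-names $L$. Then $g^e$ $m$-names $\hat L=\mathrm{code}(e,1,L)$, and $\hat L\in\mathcal C_{m,n}$.

Following [3, 7], say that $\tau$ *stabilizes* $N_i$ on $S$ if $\mathrm{ctnt}(\tau)\subseteq S$ and $N_i$ keeps its hypothesis on all extensions of $\tau$ with content in $S$. For $S=W_a$ this is a $\Sigma_2$ condition.

Since $m>n/2$, any $m$ sequences of $g^e$ include one which converges to an index of $\hat L$. Therefore $\tau$ stabilizes $N_i$ on $\hat L$ iff $m$ sequences of $g^e$ converge to indices $a$ such that $\tau$ stabilizes $N_i$ on $W_a$. This is $\Sigma_2$, uniformly in $e$.

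Using this condition, run a chain of $n'$ searches. The $k$-th looks for a learner $i_k$ not chosen earlier and a sequence $\tau_k\supseteq\tau_{k-1}$ which stabilizes it on $\hat L$. Here $\tau_0$ is empty.

Suppose exactly the first $q$ searches succeed. No extension of $\tau_q$ stabilizes any remaining learner on $\hat L$. By treating these learners in turn, we can extend $\tau_q$ to a text for $\hat L$ on which all of them diverge. Hence at least $m'$ of the values $N_{i_k}(\tau_k)$ with $k\le q$ are indices of $\hat L$. Decoding the current guesses for these values gives the required list. □

**Example 18.** Jain and Sharma [10] proved that $[m,n]\mathbf{TeamEx}\subseteq[2,3]\mathbf{TeamEx}$ whenever $m/n>5/8$; see [11] for further results on teams of language learners. Duplicating learners and applying Theorem 17 gives
$$[m,3k]\mathbf{StreamEx}=[2k,3k]\mathbf{StreamEx}\qquad\text{for }15k/8<m\le2k.$$
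For instance, $[17,27]\mathbf{StreamEx}=[18,27]\mathbf{StreamEx}$. These collapses lie outside the range $m/n>2/3$ of [12, Theorem 18].

## 7 Conclusion

We extended the tell-tale theorem for learning from streams to arbitrary classes, with an exact characterization above success ratio $1/2$. This led to a solution of the inclusion problem for $n'<2m$, both for arbitrary classes and for r.e. families, and to a decision procedure for equality of any two criteria.

For $n'\ge2m$, Theorem 9 excludes inclusion if $n'>n$, $m'>m$ or $n-n'\ge3125m^8$. Inclusion holds if $0\le n-n'\le m-m'$, by [12, Proposition 3]. Every case which we leave open therefore satisfies
$$n'\ge2m\qquad\text{and}\qquad0\le m-m'<n-n'<3125m^8.$$
We do not know whether inclusion is decidable throughout this range. The optimal exponent in Theorem 9(c), which lies between $2$ and $8$, is also open.
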